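# Curved Branches Are Sharper Than Curved Crossings Under a Gaussian Blur

Claude

*Autonomous unpublished manuscript*

**Abstract.** The filaments in a microscope image are rarely straight. When curved arms meet at a junction, how well do $n$ blurred points reveal the directions in which they leave it? For arms with $\beta$-Hölder tangents, Sarkar and Baichoo (2026) give an upper bound that does not tend to zero and a lower bound of order $n^{-\beta/(2\beta+4)}$. We determine the rate. Put $m=\log n/\log\log n$. For separated arms of bounded length and nonvanishing weight, a known vertex and a known Gaussian blur, the minimax error in the count and directions has exact order $m^{-2\beta}/(\alpha+m^{-\beta})$. Here $\alpha$ is a lower bound on how far any two tangents are from opposite. The rate is thus $m^{-\beta}$ at a crossing, and its square at a branch without opposite arms. With at least three gently curved arms, these two rates persist when the vertex and the covariance are unknown. The lower bounds come from explicit curves with equal moments and hold for every bounded Gaussian-mixture blur. With infinite arms, a known two-component blur can rule out consistent estimation.

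**Keywords:** minimax rates; deconvolution; junctions; moment matching; fast decreasing polynomials.

## 1 Introduction

Angles at junctions enter every reconstruction of a filament network, and the instrument blurs them. Sarkar and Baichoo (2026) proved that straight arms can be recovered at the rate $n^{-1/2}$, even when the blur is unidentifiable.

For curved arms their two bounds are far apart. Suppose the tangent drifts by at most $\varepsilon r^\beta$ over arc length $r$. Fitting straight rays gives error $O(n^{-1/2}+\varepsilon)$, plus tails from the ends of the arms (their Proposition 11). No estimator has error below the order $n^{-\beta/(2\beta+4)}$ (their Proposition 12). These bounds leave open whether some estimator removes the effect of curvature at a polynomial rate.

None does, and one curve shows why. On $[0,\ell]$ put

$$f(x)=\eta\,\sin N\theta\,|\sin N\theta|,\qquad x=\ell\sin^2(\theta/2),\quad 0\le\theta\le\pi. \tag{1}$$

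The graphs of $f$ and $-f$, each carrying the measure $dx$, have the same moments of all degrees below $N$. Once $N$ reaches $3\log n/\log\log n$, no test on $n$ blurred points tells them apart reliably. Yet the Hölder condition lets their initial slopes differ by order $N^{-2\beta}$.

This example is optimal for a single arm, because polynomials of degree $N$ resolve the scale $N^{-2}$ at the end of an interval. In the interior they resolve only $N^{-1}$, which makes a crossing harder. The vertex of a Y lies inside the convex hull of its arms, so one might expect it to behave like an interior point. We show that it behaves like an endpoint.

**Contributions.** The arms are separated and have nonvanishing weight throughout. Put $m_n=\log n/\log\log n$.

- *Curves with equal moments.* Three constructions give the hardest pairs at a branch, at a crossing and at each angle in between (Proposition 1).
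- *A peak at the vertex.* If the tangents stay away from opposite, an entire function of exponential type $O(m)$ localizes all arms to distance $m^{-2}$ from the vertex (Proposition 2).
- *The rate.* For bounded arms, a known vertex and one known Gaussian, the minimax rate is $m_n^{-2\beta}/(\alpha+m_n^{-\beta})$, uniformly in $\alpha$ (Theorem 3).
- *Unknown blur.* For three or more bounded, gently curved arms, an unknown vertex and Gaussian covariance change neither extreme rate (Theorem 4).
- *Arms without ends.* For infinite arms and a suitable known two-component blur, the risk stays above $c\varepsilon$ (Proposition 5).

**Outline.** Section 2 fixes the model. Sections 3 and 4 give the tools for the lower and upper bounds, and Section 5 states the rates. Section 6 treats infinite arms. Appendix A contains the remaining proofs.

## 2 Model and target

Fix $D\ge2$, $0<\beta\le1$, $0<\varepsilon\le1$ and $\ell>0$. A junction has a vertex $p\in\mathbb R^D$ and $K$ arms. Arm $j$ is a $C^1$ arc-length curve $\gamma_j:[0,\ell_j]\to\mathbb R^D$ starting at $p$, with initial tangent $a_j$, weight $w_j$ and brightness $g_j\ge0$. As in Section 6.3 of Sarkar and Baichoo,

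$$|\dot\gamma_j(r)-a_j|\le\varepsilon r^\beta,\qquad |g_j(r)-1|\le\varepsilon r^\beta,\qquad |\gamma_j(r)-p|\ge c_0r. \tag{2}$$

The source is $\mu=\sum_jw_j(\gamma_j)_\#(g_j\,dr)$, with $\sum_jw_j=1$.

**Observations.** We see $n$ independent points in $U=[-R_0,R_0]^D$ with density $\pi=(k*\mu)/Z$, where $k$ is the blur and $Z=\int_Uk*\mu$.

**Target.** We estimate the count and the tangents, under the loss

$$d_A(\mu,\mu')=\min\Bigl\{1,\ \min_\sigma\max_j|a_j-a'_{\sigma(j)}|\Bigr\}.$$

Here $\sigma$ runs over permutations, and $d_A=1$ for different counts. The signature loss of Sarkar and Baichoo dominates $d_A$, so our lower bounds apply to it.

**Assumptions.**

- (A1) $1\le K\le K_{\max}$, $w_j\ge w_*$, $|a_i-a_j|\ge\delta$ for $i\ne j$, $|p|\le\bar p$ and $\ell\le\ell_j\le2\ell$. To admit crossings we take $K_{\max}\ge4$, $0<w_*\le1/5$, $0<\delta\le1$ and $0<c_0\le1/2$.
- (A2) The blur is a centered mixture of Gaussian densities $\varphi_\Sigma(\cdot-b)$ with $|b|\le B_0$ and $\lambda I\preceq\Sigma\preceq\Lambda I$, where $\lambda>0$. The upper bounds assume a single Gaussian.

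The *bend* of a junction is the minimum of $1$ and the numbers $|a_i+a_j|$, $i\ne j$. It is zero at an X or a T, and one at a symmetric Y. We call a junction with positive bend a *branch*. Let $\mathcal F_\alpha$ be the class of junctions with bend at least $\alpha$.

Constants $c,C>0$ depend only on the fixed parameters above. They do not depend on $\alpha$ unless we say so.

## 3 Curves that share their moments

**Proposition 1 (Twin junctions).** There are $c,C_1,\alpha_0>0$ such that pairs of the following three kinds exist for every large $N$. In each pair the junctions share a vertex, and their sources, normalized to mass one, share all moments of degree below $N$.

- **(a)** Two single arms with $d_A\ge cN^{-2\beta}$. The same holds for two three-arm junctions whose angles tend to $120^\circ$.
- **(b)** Two crossings of $C^\infty$ filaments, all of the same constant brightness, with $d_A\ge cN^{-\beta}$.
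- **(c)** For each $\alpha\in[C_1N^{-\beta},\alpha_0]$, two junctions in $\mathcal F_\alpha$ with $d_A\ge cN^{-2\beta}/\alpha$.

Every arm satisfies $|\dot\gamma(r)-\dot\gamma(s)|\le\varepsilon|r-s|^\beta$ along its whole length.

Part (a) is the example (1). For (b) and (c), place a small bump at each zero of a polynomial and then change the constant term. The bumps move, but by Newton's identities the low power sums of their positions stay fixed. The work is to move the bump at the vertex by a fixed fraction of its width while keeping all the others apart.

## 4 A peak at the vertex

The data determine the integrals of test functions of exponential type up to about $m_n$. To read a tangent, we need such a function that is large near the vertex and small on the rest of every admissible arm.

**Proposition 2 (Peak function).** Fix $B\ge1$. Let $a_1,\dots,a_K$, $K\le K_{\max}$, be unit vectors with $|a_i-a_j|\ge1/B$ and $|a_i+a_j|\ge\alpha$ for $i\ne j$, where $0<\alpha\le1$. Put $r_0=\alpha^{1/\beta}$, take $0<h\le r_0$, and put $m=(r_0h)^{-1/2}$. There is an entire function $\Psi$ on $\mathbb C^D$, real on $\mathbb R^D$, with these properties for every $j$.

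- **(i)** $|\Psi(z)|\le e^{Cm(1+|z|)}$ for all $z$.
- **(ii)** $|\Psi(ra_j+\zeta)-1|\le1/2$ if $0\le r\le ch$ and $|\zeta|\le c\alpha h$.
- **(iii)** Let $0\le r\le B$, and let $y\in\mathbb R^D$ satisfy $|y-ra_j|\le Br^{1+\beta}$ and $|y|\ge r/B$. Then, for all $\zeta\in\mathbb C^D$,
$$|\Psi(y+\zeta)|\le C\exp\bigl\{-(r/h)^{1/4}+C|\zeta|/(\alpha h)\bigr\}.$$

The constants depend only on $B$, $\beta$, $D$ and $K_{\max}$.

**Why a Y acts as an endpoint.** A sharp peak $T$ on a half-line grows quickly on the opposite half-line. A linear form that is positive on one arm of a Y is negative on another, so composing $T$ with a linear form fails. We instead replace each power $r^k$ in $T$ by a homogeneous polynomial that equals $r^k$ on every tangent ray, with contact of order proportional to $k$. The resulting function decays along the curved arms until they drift away from their rays. A product over scales repairs this drift. The total cost is bounded because $\int_0^1r^\beta\,dr/r<\infty$.

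## 5 Rates and the price of a straight angle

### 5.1 From branches to crossings

**Theorem 3 (Minimax rate).** Assume (2) and (A1). Let the vertex be known, and let the blur be one known Gaussian in (A2). For all large $n$ and all $0\le\alpha\le1$,

$$\frac{c\,m_n^{-2\beta}}{\alpha+m_n^{-\beta}}\ \le\ \inf_{\widehat\mu}\ \sup_{\mu\in\mathcal F_\alpha}\mathbb E\,d_A(\widehat\mu,\mu)\ \le\ \frac{C\,m_n^{-2\beta}}{\alpha+m_n^{-\beta}}.$$

One estimator attains the upper bound for all $\alpha$. The lower bound holds for every known blur in (A2).

The formula has a simple reading. Two arms with a small bend $\alpha$ can merge into one straight line beyond a distance of order $r_0=\alpha^{1/\beta}$. The source then resembles a line with a gap of that length. At the edge of such a gap, degree $m$ resolves the scale $h=1/(m^2r_0)$, provided $r_0\ge1/m$. Over that scale the tangent can turn by $h^\beta$.

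The smallest sample size that guarantees expected error $t$ therefore satisfies $\log n\asymp t^{-1/\beta}\log(1/t)$ for crossings. For branches with a fixed bend it satisfies $\log n\asymp t^{-1/(2\beta)}\log(1/t)$.

### 5.2 An unknown vertex and covariance

Strongly curved arms can meet a second time, which can make the vertex ambiguous. The next theorem excludes this by keeping the arms in disjoint cones.

**Theorem 4 (Unknown Gaussian blur).** Assume (2), (A1), $K\ge3$ and $\varepsilon(2\ell)^\beta\le\delta/4$. Let the blur be $\varphi_\Sigma$ with $\lambda I\preceq\Sigma\preceq\Lambda I$, and let both $p$ and $\Sigma$ be unknown.

- **(a)** With no restriction on the bend, the minimax risk is $\Theta(m_n^{-\beta})$.
- **(b)** For bend at least a fixed $\alpha\in(0,1)$, it is $\Theta(m_n^{-2\beta})$, with constants depending on $\alpha$.

One estimator attains both rates. In case (b), its expected errors in $p$ and $\Sigma$ are $O(m_n^{-2-2\beta})$ and $O(m_n^{-4-4\beta})$.

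At a balanced straight crossing, one covariance direction is invisible. In (a) the tips of the arms recover it. In (b) the three distinct tangent lines determine the covariance at the vertex itself.

## 6 Arms without ends

The term $\varepsilon$ in the bound of Sarkar and Baichoo is uniform over the arm length and over mixture blurs. In that generality it cannot be improved.

**Proposition 5 (An irreducible error).** Allow $\ell_j=\infty$ and let $B_0>0$. There is a known two-component blur in (A2) under which every estimator has worst-case risk at least $c\varepsilon$ for every $n$. The constant $c$ depends only on $B_0$ and $\beta$.

*Proof.* Let $k$ be the average of $\varphi_\Sigma(\cdot-B_0e_1)$ and $\varphi_\Sigma(\cdot+B_0e_1)$. Let $\Gamma_\pm$ be arc length on the planar curves $x_2=\pm c'\varepsilon\sin\{\pi x_1/(2B_0)\}$. A shift by $2B_0e_1$ exchanges these measures, so $k*\Gamma_+=k*\Gamma_-$. Add the $x_2$-axis to each. For small $c'$ this gives two admissible crossings with the same law, at distance of order $\varepsilon$. The triangle inequality gives the claim. ∎

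## 7 Related work

**Junctions.** The closest work is Sarkar and Baichoo (2026), whose curved-arm model we use, with the lengths left unknown. Their lower bound alters an arm only next to the vertex. Ours compensates that change along the rest of the source. Zhao and Ni (2026) approximate the score of Hölder branches by that of their tangent rays, with error $O(\sigma^\beta)$ as the noise level $\sigma$ shrinks. Our blur stays fixed.

**Deconvolution.** Logarithmic rates under Gaussian noise are classical (Fan, 1991), also when its variance is unknown (Butucea and Matias, 2005). The resolution $1/m_n$ for compactly supported densities is due to Meister (2007). Moment matching, and testing with nonnegative polynomials that vanish on a support, are standard for mixtures (Wu and Yang, 2020).

Genovese et al. (2012) place the Hausdorff risk for manifolds between $1/\log n$ and about $(\log n)^{-1/2}$. The mirror pair (1) adapts their two opposite cosine curves to an endpoint. Capitao-Miniconi et al. (2023) estimate suitable compact supports at the rate $1/\log n$, up to iterated logarithms, under unknown noise with independent blocks. These results concern densities and supports, and do not give rates for tangents at a junction.

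**Polynomial localization.** The scales $1/m$ and $1/m^2$ are those of the Bernstein and Markov inequalities. Ivanov and Totik (1990) construct fast decreasing polynomials on an interval. Prymak and Usoltseva (2018) localize at planar corners of angle below $\pi$, and exclude cusps. Proposition 2 treats a union of cusps that may surround their common vertex.

The orthogonality behind (1) is the classical one of Korkin and Zolotarev. Taking zeros of polynomials that differ by a constant comes from the Prouhet–Tarry–Escott problem (Borwein and Ingalls, 1994). The sinc product in Appendix A.3 follows Ingham (1934).

## 8 Discussion

For Hölder arms of bounded length under one Gaussian blur, more points do remove the effect of curvature, but only logarithmically. The exponent depends on whether two arms leave the vertex in opposite directions, a feature that does not affect the rate for straight rays.

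The upper bounds do not cover mixture blurs. With an unknown covariance we prove the two extreme rates, but not the transition between them. The estimator searches a finite net, and we make no claim about its running time.

## Appendix A. Proofs

Auxiliary letters are local to each subsection. The dot product on $\mathbb C^D$ is bilinear.

### A.1 Proof of Proposition 1

All curves lie in one coordinate plane, with vertex $0$.

*Graphs as arms.* Let $f(0)=0$, $|f'|\le1$ and $|f'(x)-f'(y)|\le\varepsilon|x-y|^\beta$ on $[0,\ell]$. The unit tangent is a $1$-Lipschitz function of the slope. Hence the graph is an admissible arm with the stated Hölder bound and length in $[\ell,\sqrt2\ell]$.

The graph may carry arc length or the measure $dx$. The latter has weight $(1+f'(0)^2)^{-1/2}$ and brightness $g=\{(1+f'(0)^2)/(1+f'^2)\}^{1/2}$, which satisfies $|g-1|\le|f'-f'(0)|$. After normalization, all weights below exceed $1/5$.

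If $|f'|\le\vartheta$ and $f'$ is $(\vartheta/h)$-Lipschitz, then its Hölder constant is at most $2\vartheta h^{-\beta}$.

*Part (a).* The function $\sin^2N\theta$ is a polynomial of degree $2N$ in $x$, with double zeros in the interior. So the function $f$ in (1) is $C^1$. Markov's inequality bounds the derivative of a degree-$d$ polynomial on $[0,\ell]$ by $2d^2/\ell$ times its supremum. Thus $|f'|\le C\eta N^2$ and $|f''|\le C\eta N^4$ almost everywhere. Take $\eta=cN^{-2-2\beta}$. Then $\pm f$ are admissible, with initial slopes $\pm4\eta N^2/\ell$.

For even $j$, the moments $\int x^i(\pm f)^j\,dx$ agree. For odd $j$,

$$\int_0^\ell x^if^j\,dx=\frac\ell2\int_0^\pi x^i\sin\theta\;F_j(N\theta)\,d\theta,$$

with $F_j$ odd and $2\pi$-periodic. The sine series of $F_j(N\theta)$ has only frequencies divisible by $N$, whereas $x^i\sin\theta$ is a sine polynomial of degree $i+1$. The integral therefore vanishes if $i+j<N$. Adding the same two straight arms to both sources gives the three-arm pair.

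*Part (b).* Let $Q(s)=\prod_{|i|\le N}(s-i)$. For nonintegers $s\ge-1/2$,
$$|Q(s+1)/Q(s)|=|s+1+N|/|s-N|\ge1.$$
Since $Q$ is odd, $|Q(i\pm1/8)|\ge|Q(1/8)|$ for all $|i|\le N$, and the two values have opposite signs. Hence $Q-Q(1/8)$ has exactly one zero $s_i$ in each interval $[i-1/8,i+1/8]$, and $s_0=1/8$. The zeros of $Q+Q(1/8)$ are the numbers $-s_i$. By Newton's identities, the two sets have equal power sums through degree $2N$.

Choose an even $\phi\in C_c^\infty(-1/4,1/4)$ with $\phi'(1/8)\ne0$. Put $h=\ell/(N+1)$, $\eta=ch^{1+\beta}$ and

$$f_\pm(x)=\eta\sum_i\phi(x/h\mp s_i)-\eta\phi(1/8),\qquad |x|\le\ell.$$

The bumps are disjoint. Both graphs pass through the origin, with opposite slopes of order $h^\beta$.

Arc length on either graph is one fixed horizontal segment plus the translates, by $\pm hs_ie_1$, of one fixed signed measure. The integral of a polynomial against such a translate is a polynomial in the shift, of no higher degree. So the moments agree through degree $2N$. Adding the vertical segment $\{0\}\times[-\ell,\ell]$ to both gives the two crossings.

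*Part (c): the nodes.* Put $r_0=A\alpha^{1/\beta}$, with $A$ a large constant fixed below, and $h=\ell^2/(4N^2r_0)$. Choose $\alpha_0\le1/8$ and $C_1$ so that $r_0\le\ell/4$ and $\varrho:=h/r_0\le1/2$. Define

$$R(u)=u\prod_{i=1}^N(1-u/i^2),\qquad Q(s)=R(s+\varrho s^2).$$

We have $R'(0)=1$, and $|R'(i^2)|=(N-i)!(N+i)!/(2N!^2)\ge1/2$ for $1\le i\le N$. Also $|i^2-l^2|\ge(i-l)^2$ for $i,l\ge0$. On each circle $|u-i^2|=1/4$, $0\le i\le N$, it follows that

$$|R(u)|\ge\frac18\prod_{l\ge1}\Bigl(1-\frac1{4l^2}\Bigr)^2=\frac1{2\pi^2}>\frac1{20}.$$

On $\operatorname{Re}u\ge-1/4$, the inverse branches $s=(-1\pm\sqrt{1+4\varrho u})/(2\varrho)$ have derivative at most $\sqrt2$ in modulus. The discs bounded by these circles therefore pull back to $2N+2$ disjoint Jordan domains, symmetric about the real axis. Each contains one zero of $Q$ and lies within $\sqrt2/4$ of it.

The zeros are real and at least $1/2$ apart. Indeed, the gaps along each branch increase from $2/(1+\sqrt{1+4\varrho})$, and the branches are $1/\varrho$ apart. Label the zeros $s_0=0,s_1,\dots,s_{2N+1}$. The points $hs_i$ lie in $[0,\ell/2]\cup[-3\ell/4,-r_0]$, and $|s|\ge1/8$ on every domain with $i\ge1$.

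*Part (c): moving one node.* Put $\omega(s)=Q(s)/s$, and take complex $v_0,v_1$ of modulus at most $1/200$. The product formula gives $|\omega(v_1)|\le2$. On the boundary of a domain with $i\ge1$,
$$|(s-v_0)\omega(s)|\ge\tfrac1{20}\bigl(1-\tfrac8{200}\bigr)>\tfrac1{50}\ge|(v_1-v_0)\omega(v_1)|.$$
By Rouché's theorem, $(s-v_0)\omega(s)-(v_1-v_0)\omega(v_1)$ has exactly one zero $S_i(v_0,v_1)$ in that domain. Its remaining zero is $v_1$. Newton's identities give

$$P(v_0)+\sum_{i\ge1}P(s_i)=P(v_1)+\sum_{i\ge1}P\bigl(S_i(v_0,v_1)\bigr),\qquad\deg P\le2N+1. \tag{3}$$

The function $S_i-s_i$ is holomorphic, bounded by one, real for real arguments, and zero when $v_0=v_1$. Hence $S_i=s_i+(v_1-v_0)B_i(v_0,v_1)$. By Cauchy's estimates, $B_i$ and its first two derivatives are bounded by an absolute constant when $|v_0|,|v_1|\le1/400$.

*Part (c): the curves.* Fix $\theta=10^{-3}$ and a small absolute constant $\tau>0$. For $t\in[0,1]$ put
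$$\phi(t)=t^2(1-t^2)^2,\qquad v_0=\theta(t^2-t),\qquad v_1=v_0+\tau\phi(t).$$
Bump $i$ is the curve $(hX_i(t),\eta\phi(t))$, where $\eta=ch^{1+\beta}$ and $X_i$ is given below.

| | $i=0$ | $i\ge1$ |
|---|---|---|
| first source | $\theta t+v_0$ | $\theta t+s_i$ |
| second source | $\theta t+v_1$ | $\theta t+S_i(v_0,v_1)$ |

For small $\tau$ and $i\ge1$, we have $X_i'\ge\theta/2$ and $|X_i''|\le C$. So bump $i$ is a graph over $[hs_i,h(s_i+\theta)]$, with zero height and slope at both ends.

For $i=0$ use the parameter $u=t^2$. The height is $\eta u(1-u)^2$, and $X_0$ is $\theta u$ or $\theta u+\tau u(1-u)^2$. This bump is also a smooth graph, flat at its right end. Its slope at the vertex is $\eta/(h\theta)$ in the first source and $\eta/\{h(\theta+\tau)\}$ in the second. Every bump has $|f'|\le C\eta/h$ and $|f''|\le C\eta/h^2$.

On $[-r_0/2,0]$ give both sources the graph $f(x)=-4\alpha x(1+2x/r_0)^2$. The Hölder constant of its slope is at most $CA^{-\beta}$, and we fix $A$ to make this at most $\varepsilon/2$. Put $f=0$ on the rest of $[-\ell,\ell]$, and use the measure $dx$.

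Each source has two admissible arms. The second coordinate of $a_1+a_2$ is at least $4\alpha/\sqrt{1+16\alpha^2}\ge\alpha$. The loss between the sources is at least $ch^\beta\ge cN^{-2\beta}/\alpha$.

For $j\ge1$, the bumps contribute

$$\frac{\eta^jh^{l+1}}{l+1}\int_0^1\phi(t)^j\,\frac{d}{dt}\sum_iX_i(t)^{l+1}\,dt$$

to $\int x^lf^j\,dx$. Apply (3) to $P(s)=(\theta t+s)^{l+1}$. This shows that the contribution is the same for both sources when $l\le2N$. Moments with $j=0$ agree trivially. ∎

### A.2 The lower bounds in Theorems 3 and 4

Take a pair from Proposition 1 with $N=\lceil3m_n\rceil$. For $x\in U$, the function $z\mapsto k(x-z)$ is entire and bounded by $Ce^{C|z|^2}$. Cauchy's estimate at radius $\sqrt N$ shows that its Taylor terms of degree at least $N$ sum to at most $(C/\sqrt N)^N$ on the two supports.

The lower terms cancel, and the normalizers are bounded below. Thus the two window densities differ in $L^1$ by at most $(C/\sqrt N)^N=o(1/n)$, and the $n$-point laws have total variation $\mathrm{TV}=o(1)$. Le Cam's two-point bound gives worst-case risk at least $d_A(1-\mathrm{TV})/2$.

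For Theorem 3, use part (a) when $\alpha\ge\alpha_0$, part (b) when $\alpha\le C_1N^{-\beta}$, and part (c) in between. For Theorem 4, use part (b) and the three-arm pair of part (a). ∎

### A.3 Proof of Proposition 2

For $z=ra_j+\zeta$ with $r\ge0$ and $\zeta\in\mathbb C^D$, put

$$\kappa=\frac1{8K},\qquad R=r+|\zeta|,\qquad\rho=\frac{|\zeta|}{\alpha R},\qquad W=R\max(\rho^\kappa,\rho^{1/2}),$$

with $W=0$ if $R=0$. The quantity $W$ is homogeneous of degree one in $(r,\zeta)$, and $|\zeta|\le W\le R+|\zeta|/\alpha$.

*Lifting a power.* For $i\ne l$, some linear form equals one at $a_i$, vanishes at $a_l$, and has norm $2/(|a_i-a_l||a_i+a_l|)$. Let $E_i$ be the product of these forms over $l\ne i$. It is homogeneous of degree $d=K-1$, and $E_i(a_j)=\delta_{ij}$. At most one $l$ has $|a_i+a_l|<1/(2B)$, so the coefficients of $E_i$ are $O(1/\alpha)$. With $x_i=a_i\cdot z$, the mean value inequality gives

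$$|E_i(z)-\delta_{ij}x_i^d|\le CR^d\rho. \tag{4}$$

For $k\ge4K$ put $b=\lfloor k/(4K)\rfloor$, and define the homogeneous polynomial

$$Q_k(z)=\sum_i x_i^{\,k-d(2b-1)}\sum_{l=b}^{2b-1}\binom{2b-1}{l}E_i^{\,l}\,(x_i^d-E_i)^{2b-1-l}.$$

Each term with $i\ne j$ has at least $b$ factors $E_i$. The part with $i=j$ differs from $x_j^k$ by the omitted binomial terms, each of which has at least $b$ factors $x_j^d-E_j$. Since $b\ge\kappa k$ and $2b-1\le k/2$, (4) yields

$$|Q_k(z)-x_j^k|\le(CR)^k\rho^b(1+\rho)^{b-1}\le(CW)^k. \tag{5}$$

*Lifting a peak.* Write $\operatorname{sinc}u=(\sin u)/u$, and let

$$T(x)=1-\bigl\{1-\operatorname{sinc}^2(4K\sqrt x)\bigr\}^{4K}=1+\sum_{k\ge4K}c_kx^k.$$

This function is entire. It satisfies $0\le T\le1$ on $[0,\infty)$ and $T\le1/4$ on $[1,\infty)$.

We have $|T(x)|\le Ce^{C|\operatorname{Im}\sqrt x|}$, and $|\operatorname{Im}\sqrt{r+\xi}|\le\sqrt{|\xi|}$ for $r\ge0$. Using Schwarz's lemma when $|\xi|\le1$, we obtain
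$$|T(r+\xi)-T(r)|\le e^{C\sqrt{|\xi|}}-1,\qquad\xi\in\mathbb C.$$
Cauchy's estimate at radius $2u$ then gives $\sum_k|c_k|u^k\le e^{C\sqrt u}-1$. By (5), the function $\psi=1+\sum_kc_kQ_k$ is entire, and

$$|\psi(z)-T(r)|\le e^{C\sqrt W}-1,\qquad|\psi(z)-1|\le e^{C\sqrt{R+W}}-1. \tag{6}$$

In particular $|\psi(z)|\le e^{C\sqrt W}$. If $r\ge1$, then $|\psi(z)|\le e^{C\sqrt W}-\frac12\le\frac12e^{2C\sqrt W}$.

*The product over scales.* Measure lengths in units of $r_0$, and put $M=mr_0\ge1$. Then $h$ becomes $M^{-2}$, and the points $y$ in (iii) satisfy

$$|y-ra_j|\le\min(B\alpha r^{1+\beta},Cr),\qquad|y|\ge r/B. \tag{7}$$

Put $\tau=\kappa\beta/8$ and $t_l=4^lM^{-2}$. Taking the product over $l\ge0$ with $t_l\le1$, define

$$\Psi_1(z)=\prod_l\psi(z/t_l)^{N_l},\qquad N_l=\bigl\lceil2^l(t_l^\tau+4^{-l\tau})\bigr\rceil.$$

Summing geometric series gives $\sum_lN_lt_l^{-1/2}\le CM$. Hence (6) implies

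$$|\Psi_1(z)-1|\le e^{CM\sqrt{R+W}}-1. \tag{8}$$

Write $s=M^2r$. If $s\ge1$ and $r\le1$, the largest $l$ with $t_l\le r$ has $t_l>r/4$ and contributes a factor $2^{-N_l}$. In that range,

$$\log|\Psi_1(z)|\le CM\sqrt W-c\sqrt s\,(r^\tau+s^{-\tau}). \tag{9}$$

*Near the vertex.* Let $z=y+\zeta'$, with $y$ as in (7) and $|\zeta'|=\alpha vM^{-2}$. Then $R\rho\le\eta:=Br^{1+\beta}+vM^{-2}$ and $R\le r+\eta$. It follows that $W\le r^{1-\kappa}\eta^\kappa+2\eta$. For $r\le1$ this gives

$$M^2W\le C\bigl(sr^{\kappa\beta}+s^{1-\kappa}v^\kappa+v\bigr).$$

Suppose $s\ge1$. Treating $v\le\sqrt s$ and $v>\sqrt s$ separately gives $s^{(1-\kappa)/2}v^{\kappa/2}\le s^{1/2-\kappa/4}+v$. Therefore

$$M\sqrt W\le C\bigl\{\sqrt s\,(r^{2\tau}+s^{-2\tau})+1+v\bigr\}.$$

Insert this in (9), and note that $\tau<1/4$. There is a constant $r_1\in(0,1)$ such that

$$\log|\Psi_1(z)|\le C(1+v)-s^{1/4},\qquad r\le r_1. \tag{10}$$

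For $s\le1$ the same bound follows from (8).

*Far from the vertex.* Let $r\ge r_1$ and $u=vM^{-2}$. By (7), $R\le C(r+u)$ and $R\rho\le C(r+u)^2$. Thus $R+W\le C(r+u)^{3/2}$, and (8) gives

$$\log|\Psi_1(z)|\le C_2(Mr^{3/4}+1+v). \tag{11}$$

To damp this growth, put

$$S(z)=\prod_{i=1}^D\operatorname{sinc}z_i,\qquad\Omega(z)=\prod_{l\ge0}S(2^{-l}z)^{\lceil2^{3l/4}\rceil}.$$

The function $S$ is the characteristic function of the uniform law on $[-1,1]^D$. For real $y$, it follows that $|S(y)|\le1$ and $|S(y+\zeta)-S(y)|\le e^{\sqrt D|\zeta|}-1$. Moreover $|S(y)|\le1/2$ if $|y|\ge2\sqrt D$.

Hence $\Omega$ is entire, with $|\Omega(z)-1|\le e^{C|z|}-1$ and $|\Omega(y+\zeta)|\le e^{C|\zeta|}$. If $|y|\ge2\sqrt D$, the largest $l$ with $2^{-l}|y|\ge2\sqrt D$ improves the last bound to $\exp(C|\zeta|-c|y|^{3/4})$.

*Conclusion.* Define $\Psi(z)=\Psi_1(z)\,\Omega(Az)^{\lceil M\rceil}$. Choose the constant $A$ so large that, for $r\ge r_1$, the second factor is at most
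$$\exp\{Cv-(C_2+r_1^{-1/2})Mr^{3/4}\}.$$
For every $r$ that factor is at most $e^{Cv}$. Since $s^{1/4}\le r_1^{-1/2}Mr^{3/4}$ for $r\ge r_1$, the bounds (10) and (11) prove (iii).

In the range of (ii), $M^2(R+W)$ is at most a multiple of the constant $c$ there. So (8) and the bound on $\Omega-1$ prove (ii) for small $c$.

For (i), return to the original units by taking $r=0$ and $\zeta=z/r_0$. Then $R\le W$, and
$$M^2W=m^2|z|\,r_0\alpha^{-1/2}\le m^2|z|.$$
Now use (8). The factor involving $\Omega$ is at most $e^{Cm|z|}$. ∎

### A.4 From the data to test functions

*The estimator.* Let $\widehat\pi$ be the histogram on $\lceil n^{1/(4D)}\rceil^D$ equal cubes. The model densities are uniformly Lipschitz, and the vector of cell frequencies has mean Euclidean error at most $n^{-1/2}$. Thus $\mathbb E\|\widehat\pi-\pi\|_\infty\le Cn^{-1/(4D)}$.

Fix a finite $1/n$-net of model densities in the supremum norm, with no restriction on the bend. Return the model nearest to $\widehat\pi$. From now on, primes refer to this fitted model. Outside an event of probability $O(n^{-1/(8D)})$,

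$$\|\pi-\pi'\|_{L^\infty(U)}\le n^{-1/(8D)}. \tag{12}$$

The losses are bounded, so that event is negligible. The rest of the argument is deterministic and assumes (12) with $n$ large.

*Tilting.* Let $\nu$ be the image of $Z^{-1}\varphi_\Sigma(y)\mu(dy)$ under $y\mapsto\Sigma^{-1}y$. Then

$$\pi(x)=e^{-x^\top\Sigma^{-1}x/2}\int e^{x\cdot y}\,d\nu(y).$$

Rescale the parameter of each image arm so that its initial velocity is a unit vector. Reusing the letters, we have $\nu=\sum_j(\gamma_j)_\#(g_j\,dr)$ with $g_j\ge0$ and

$$|\gamma_j(r)-p-ra_j|\le Cr^{1+\beta},\qquad|\gamma_j(r)-p|\ge cr,\qquad|g_j(r)-w_j|\le Cr^\beta. \tag{13}$$

Weights and lengths lie in $[c,C]$. The map $a\mapsto\Sigma^{-1}a/|\Sigma^{-1}a|$ is odd and bi-Lipschitz, so the separation and the bend change by bounded factors.

Put $H=\Sigma'^{-1}-\Sigma^{-1}$ and $L=\frac12\sum_{i,l}H_{il}\partial_i\partial_l$. Bounds on tangent and vertex differences pass from $(\nu,\nu')$ back to $(\mu,\mu')$ with a constant factor and an added $C\|H\|$.

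**Lemma 6 (Observable integrals).** For every $C_0$ there are $c_1,C>0$ with the following property. Suppose $1\le m\le c_1m_n$ and $\|H\|\le1/m$, and let $f$ be entire with $|f(z)|\le e^{C_0m(1+|z|)}$. Then

$$\Bigl|\int f\,d\nu'-\int e^Lf\,d\nu\Bigr|\le Ce^{-m}.$$

*Proof.* The entire function
$$G(x)=\int e^{x\cdot y}d\nu'-e^{x^\top Hx/2}\int e^{x\cdot y}d\nu$$
is uniformly bounded on compact sets, and it is $O(n^{-1/(8D)})$ on $U$. By the two-constants theorem, a holomorphic function bounded by one on a disc and by $t\le1$ on a fixed segment is bounded by $t^c$ on any fixed compact subset. Applying this in each variable in turn gives $|G|\le Cn^{-c}$ on the unit polydisc.

Let $P$ be the Taylor polynomial of $f$ of degree $N=\lceil Am\rceil$. Cauchy's estimate on complex lines gives $|f-P|(z)\le2^{-N}e^{C_0m(1+2|z|)}$. Cauchy's estimate on polydiscs of radius $k/m$ then bounds each derivative of order $k$ of $f-P$ by $2^{-N}e^{Cm}(Cm)^k$ on the supports.

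Because $\|H\|m^2\le m$, both $f-P$ and $e^L(f-P)$ are at most $2^{-N}e^{Cm}$ there. This is at most $e^{-m}$ for a large constant $A$.

The coefficients of $P$ are at most $e^{Cm}$, so

$$\Bigl|\int P\,d\nu'-\int e^LP\,d\nu\Bigr|=|P(\partial)G(0)|\le C(N+1)^De^{Cm}N!\,n^{-c}.$$

For small $c_1$ the right side is at most $Ce^{-m}$. ∎

One value of $C_0$ serves all test functions below, including their bounded translates. Fix it, and put $\bar m=c_1m_n$. Write
$$\Delta_i(z)=z\cdot z-(a_i\cdot z)^2,$$
which for real $z$ is the squared distance to the line $\mathbb Ra_i$.

### A.5 The coarse scale

**Lemma 7 (Any bend).** There are $A_0\ge1$ and $h_0\in(0,1)$ with the following property. Suppose
$$1/\bar m\le h\le h_0,\qquad|p-p'|\le h/A_0,\qquad\|H\|\le h^2/A_0^2.$$
Then $K=K'$ and, after relabeling, $\max_j|a_j-a_j'|\le Ch^\beta$. If $K\ge3$, then also $|p-p'|\le Ch^{1+\beta}$.

*Proof.* Let $\mathcal B$ be the Banach space of entire functions with finite norm
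$$\|\Phi\|=\sup_z(1+|\operatorname{Re}z|)^4e^{-|\operatorname{Im}z|}|\Phi(z)|.$$
Partial derivatives are bounded operators on $\mathcal B$, by Cauchy's estimate. So is the dilation $\mathcal S\Phi=\Phi(\cdot/2)$.

*Passing to rays.* Define $u(\Phi)=\sum_jw_j\int_0^\infty\Phi(sa_j)\,ds$, and define $u'$ likewise. Then

$$h^{-1}\int\Phi\bigl((z-p)/h\bigr)\,d\nu=u(\Phi)+O(h^\beta\|\Phi\|).$$

Indeed, by (13), the range $r\le c$ contributes an error of at most
$$Ch^\beta\|\Phi\|\int_0^\infty(s^{1+\beta}+s^\beta)(1+s)^{-4}\,ds,$$
and the rest contributes $O(h^3\|\Phi\|)$. The same expansion holds for $\nu'$.

Put $b=(p-p')/h$ and $\mathcal D=b\cdot\nabla+h^{-2}L$. Lemma 6, with $m=1/h$ and $f=\Phi((\cdot-p')/h)$, gives $\|u'-ue^{\mathcal D}\|\le Ch^\beta$ in the dual norm.

*Separating the three effects.* Put $v_0=u'-u$, $v_1=-u\circ(b\cdot\nabla)$ and $v_2=-u\circ h^{-2}L$. Then
$$u'-ue^{\mathcal D}=v_0+(v_1+v_2)\mathcal E,\qquad\mathcal E=\sum_{k\ge0}\frac{\mathcal D^k}{(k+1)!},\qquad\|\mathcal E-I\|\le C/A_0.$$
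Scaling gives $v_i\mathcal S=2^{1-i}v_i$. Each $v_i$ is therefore obtained from $v_0+v_1+v_2$ by applying a fixed quadratic polynomial in $\mathcal S$. Consequently
$$\sum_i\|v_i\|\le C\Bigl\|\sum_iv_i\Bigr\|\le Ch^\beta+\frac C{A_0}\sum_i\|v_i\|.$$
For large $A_0$, all three norms are $O(h^\beta)$.

*Directions.* Fix a nonzero radial function $S_0\ge0$ whose Fourier transform is smooth and supported in the unit ball. By the Paley–Wiener theorem, its polynomial multiples lie in $\mathcal B$. Testing $v_0$ on monomials times $S_0$ shows that $\sum_jw_j\delta_{a_j}$ and $\sum_jw'_j\delta_{a'_j}$ have moments within $Ch^\beta$ of each other, through degree $2K_{\max}$.

The polynomial $\prod_j|x-a_j|^2$ places every $a_i'$ within $Ch^{\beta/2}$ of some $a_j$. The same holds with the roles reversed. For small $h_0$, separation forces equal counts and a matching.

For a unit vector $\xi$, consider
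$$\{(x-a_j)\cdot\xi\}\prod_{i\ne j}\{(x-a_i)\cdot(a_j-a_i)\}\{(x-a_i')\cdot(a_j-a_i)\}.$$
This polynomial vanishes at every atom other than $a_j'$. At $a_j'$ the product over $i$ is bounded below. Hence $|a_j'-a_j|\le Ch^\beta$.

*The vertex.* Integration by parts along each ray gives
$$-v_1\bigl((b\cdot z)S_0\bigr)=\sum_jw_j\Delta_j(b)\int_0^\infty S_0(se_1)\,ds.$$
If $K\ge3$, two tangent lines meet at an angle bounded below, so the right side is at least $c|b|^2$. The left side is at most $Ch^\beta|b|$. ∎

### A.6 The upper bound in Theorem 3

Here $H=0$ and $p=p'$. Translate the vertex to $0$, put $m=\bar m$, and let $\alpha$ be the bend of $\nu$. Lemma 7 gives equal counts and
$$t:=\max_j|a_j-a_j'|\le Cm^{-\beta}.$$
This proves the bound when $\alpha\le Am^{-\beta}$, for any fixed $A$.

Suppose $\alpha>Am^{-\beta}$, with $A$ large. Put $r_0=\alpha^{1/\beta}$ and $h=1/(m^2r_0)$. Then
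$$h\le1/m,\qquad h^\beta=m^{-2\beta}/\alpha\le\alpha/A^2,\qquad t\le C\alpha/A.$$
Take $\Psi$ from Proposition 2, and let arm $j$ attain $t$.

Put $\sigma_i=\Delta_i(a_j)^{1/2}$. Let $i_*$ minimize $\sigma_i$ over $i\ne j$, and put $\sigma=\sigma_{i_*}$. Then $\sigma\ge c\alpha$, and $\sigma_i\ge c$ for $i\notin\{j,i_*\}$. Define

$$Y=\Delta_j\,\Delta_{i_*}\prod_{i\ne j,i_*}\Delta_i^2,\qquad d=\deg Y.$$

If $K=1$, take $Y=\Delta_1$ and $\sigma=1$.

By (13), $Y(\gamma_i(r))\le Cr^{d+2\beta}(\sigma+r^\beta)^2$ on every arm. On arms $j$ and $i_*$ this comes from the first two factors, and on any other arm $i$ it comes from $\Delta_i^2$. Property (iii) and $h^\beta\le C\sigma$ give

$$\int\Psi^2Y\,d\nu\le C\sigma^2h^{d+1+2\beta}.$$

The integrand is nonnegative, so on the fitted side we may keep only the part $r\le ch$ of arm $j$. There $|\gamma'_j(r)-ra_j|\le Cr\alpha/A$. For large $A$, it follows that
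$$\Psi\ge\tfrac12,\qquad\Delta_i\ge r^2\sigma_i^2/4\quad(i\ne j),\qquad\Delta_j^{1/2}\ge r(t/2-Ch^\beta)_+.$$
Therefore

$$\int\Psi^2Y\,d\nu'\ge c\,\sigma^2h^{d+1}(t/2-Ch^\beta)_+^2.$$

By (i) and Lemma 6, the two integrals differ by at most $Ce^{-m}$. This is negligible because $h\ge m^{-2}$ and $\sigma\ge c/m$. Thus $t\le Ch^\beta=Cm^{-2\beta}/\alpha$. ∎

### A.7 The upper bounds in Theorem 4

The first two steps use the original, untilted coordinates.

*Consistency.* Consider any sequence of pairs satisfying (12) with $n\to\infty$. Along a subsequence the finite-dimensional parameters converge, the curves converge uniformly, and the brightnesses converge weak-star. The limit curves are Lipschitz and satisfy (2) almost everywhere.

By analyticity, the limiting intensities $\varphi_\Sigma*\mu$ and $\varphi_{\Sigma'}*\mu'$ are proportional on $\mathbb R^D$. The logarithm of the Laplace transform of a compactly supported positive measure is $O(1+|\xi|)$. Comparing quadratic terms gives $\Sigma=\Sigma'$, and then $\mu$ is proportional to $\mu'$.

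Since $\varepsilon(2\ell)^\beta\le\delta/4$, each arm is a simple arc with brightness at least $3/4$. It lies in the cone of half-angle $\arcsin(\delta/4)$ about its tangent, and these cones are separated by angles of at least $\delta/2$. So $p$ is the only point whose removal splits the support into three or more components.

The limiting vertices, arms and tangents therefore agree. Uniformly under (12), we conclude that $K=K'$ for large $n$, and that the differences of vertices, covariances and tangents are $o(1)$. Matched arms are at Hausdorff distance $o(1)$.

*Calibration at a tip.* Let $\xi_0$ be the unit vector from $p$ toward a farthest point of the support, lying on arm $j$. By the cone bounds, $\xi_0\cdot\dot\gamma_j\ge7/8$. On all other arms, $\xi_0\cdot x$ stays at least $c$ below its value at the tip $y=\gamma_j(\ell_j)$.

Both facts persist, with smaller constants, for $\xi$ in a ball of fixed radius about $\xi_0$, and for the fitted junction. Hence $\int e^{s\xi\cdot x}d\mu\asymp s^{-1}e^{s\xi\cdot y}$ for $s\ge1$, and similarly for $\mu'$. After tilting, there is a ball of radius $c$ inside $\{|\xi|\le C\}$ on which

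$$\log\frac{\int e^{s\xi\cdot z}\,d\nu}{\int e^{s\xi\cdot z}\,d\nu'}=s\,b(\xi)+O(1),\qquad s\ge1,$$

with $b(\xi)$ independent of $s$.

Put $m=\min(\bar m,\|H\|^{-1})$, which tends to infinity. Apply Lemma 6 to $f=e^{s\xi\cdot z}/\int e^{s\xi\cdot z}d\nu'$ at $s=m$ and $s=2m$. Since $e^Lf=e^{s^2\xi^\top H\xi/2}f$, we get
$$\tfrac12s^2\xi^\top H\xi+s\,b(\xi)=O(1)$$
at both values. Eliminating $b(\xi)$ gives $|\xi^\top H\xi|\le Cm^{-2}$ on the ball, so $\|H\|\le Cm^{-2}$. This excludes $m=\|H\|^{-1}$ for large $n$. Therefore $\|H\|\le C\bar m^{-2}$.

*Part (a).* Return to the tilted coordinates. Apply Lemma 7 with
$$h=\max\{1/\bar m,\ A_0|p-p'|,\ A_0\|H\|^{1/2}\}=o(1).$$
It gives $|p-p'|=o(h)$, so the middle entry is not the maximum. Thus $h\le C/\bar m$, and the tangents differ by $O(\bar m^{-\beta})$.

*Part (b): an expansion.* Constants may now depend on $\alpha$. By consistency, we may decrease $\alpha$ by a fixed factor so that both tilted junctions have bend at least $\alpha$. Put $r_0=\alpha^{1/\beta}$ and

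$$h=\max\bigl\{(r_0\bar m^2)^{-1},\ A|p-p'|,\ A\|H\|^{1/2}\bigr\}=o(1),\qquad\chi=\|H\|/h^2\le A^{-2}.$$

The constant $A$ will be large, and the constants below do not depend on it. Translate so that $p=0$, and take $\Psi$ from Proposition 2 at this $h$. For an arm $j$ and a unit vector $\xi\perp a_j$, define

$$V=\Psi^2\prod_{i\ne j}\Delta_i^2,\qquad f=(\xi\cdot z)^2V,\qquad d=4K-2.$$

Use (iii) and Cauchy's estimate on polydiscs of radius $kh$. At any point $\gamma_i(r)$, each derivative of $f$ of order $k$ is at most
$$C^{k+1}h^{d-k}e^{-(r/h)^{1/4}}.$$
The same bound holds for $V$ with $d-2$ in place of $d$, and for $\Psi^2$ with $0$ in place of $d$. We estimate the terms of $\int e^Lf\,d\nu$ in turn.

- The terms $L^kf/k!$ with $k\ge2$ contribute $O(\chi^2h^{d+1})$ in total.
- On arm $j$ we have $|\xi\cdot z|\le Cr^{1+\beta}$, and on arm $i$ we have $\Delta_i\le Cr^{2+2\beta}$. Hence $\int f\,d\nu=O(h^{d+1+2\beta})$.
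- On arm $i\ne j$, derivatives of $\Delta_i^2$ of order $k\le2$ are $O(r^{(1+\beta)(4-k)})$. So $Lf$ contributes $O(\chi h^{d+1+2\beta})$ there.
- On arm $j$, we have $Lf=(\xi^\top H\xi)V+2(\xi\cdot z)\,\xi^\top H\nabla V+(\xi\cdot z)^2LV$. The last two terms contribute $O(\chi h^{d+1+\beta})$.

Lemma 6 applies with $m=(r_0h)^{-1/2}$, and its error is smaller than every power of $h$. Thus

$$0\le h^{-d-1}\int f\,d\nu'=b_j\,\frac{\xi^\top H\xi}{h^2}+O(h^{2\beta}+\chi^2). \tag{14}$$

Here $b_j=h^{1-d}\int V(\gamma_j)g_j\,dr$ lies in $[c,C]$, by (ii) and (iii).

*Part (b): the covariance.* Inequality (14) bounds $\xi^\top H\xi$ from below. Exchanging the two models replaces $H$ by $-H$, and bounds it from above on $(a_j')^\perp$. Since $a_j'-a_j=o(1)$,
$$|\xi^\top H\xi|/h^2\le C(h^{2\beta}+\chi^2)+o(\chi)$$
for all unit $\xi\perp a_j$.

A quadratic form that vanishes on three distinct hyperplanes has three distinct linear factors, so it is zero. By compactness, $\|H\|\le C\max_{j,\xi}|\xi^\top H\xi|$. For large $A$ we can absorb the terms in $\chi$, which leaves $\chi\le Ch^{2\beta}$.

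*Part (b): the geometry.* The right side of (14) is now $O(h^{2\beta})$. On the left, keep only the points $\gamma_j'(sh)$ with $s$ in a fixed small interval $[s_0,2s_0]$. They lie within $h/A+o(h)$ of $sha_j$. For large $A$, property (ii) gives $V\ge ch^{d-2}$ at these points. By (13),

$$\int_{s_0}^{2s_0}\bigl(\xi\cdot p'/h+s\,\xi\cdot a_j'\bigr)^2ds\le Ch^{2\beta}.$$

Hence $|\xi\cdot a_j'|\le Ch^\beta$ and $|\xi\cdot p'|\le Ch^{1+\beta}$ for every $j$ and every unit $\xi\perp a_j$. The first bound gives $|a_j'-a_j|\le Ch^\beta$. The second, used on two arms, gives $|p'|\le Ch^{1+\beta}$.

Both $|p'|$ and $\|H\|^{1/2}$ are thus $o(h)$, so $h=(r_0\bar m^2)^{-1}$. The errors in the tangents, the vertex and the covariance are $O(h^\beta)$, $O(h^{1+\beta})$ and $O(h^{2+2\beta})$, as claimed. ∎

## References

Borwein, P. and Ingalls, C. (1994). The Prouhet–Tarry–Escott problem revisited. *Enseign. Math.* 40, 3–27.

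Butucea, C. and Matias, C. (2005). Minimax estimation of the noise level and of the deconvolution density in a semiparametric convolution model. *Bernoulli* 11, 309–340.

Capitao-Miniconi, J., Gassiat, É. and Lehéricy, L. (2023). Support and distribution inference from noisy data. arXiv:2304.09452.

Fan, J. (1991). On the optimal rates of convergence for nonparametric deconvolution problems. *Ann. Statist.* 19, 1257–1272.

Genovese, C. R., Perone-Pacifico, M., Verdinelli, I. and Wasserman, L. (2012). Manifold estimation and singular deconvolution under Hausdorff loss. *Ann. Statist.* 40, 941–963.

Ingham, A. E. (1934). A note on Fourier transforms. *J. London Math. Soc.* 9, 29–32.

Ivanov, K. G. and Totik, V. (1990). Fast decreasing polynomials. *Constr. Approx.* 6, 1–20.

Meister, A. (2007). Deconvolving compactly supported densities. *Math. Methods Statist.* 16, 63–76.

Prymak, A. and Usoltseva, O. (2018). Christoffel function on planar domains with piecewise smooth boundary. arXiv:1809.09205.

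Sarkar, S. and Baichoo, S. (2026). Junction geometry survives an unidentifiable blur. arXiv:2610.23912.

Wu, Y. and Yang, P. (2020). Optimal estimation of Gaussian mixtures via denoised method of moments. *Ann. Statist.* 48, 1981–2007.

Zhao, Z. and Ni, Q. (2026). Recovering weighted tangent geometry from a single-scale score field. arXiv:2608.22334.
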